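# Open-Set Domain Adaptation Under Arbitrary Background Shift: Sharp Limits in the Overparameterized Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model must tell a new class from a familiar class whose distribution has moved. Chaudhari, Wald and Saria study this task in an overparameterized Gaussian model, for one particular shift. We find the best performance of any learner when the shift is restricted only by their support assumption.

The source is Gaussian with variance $1/d$ on an unknown hyperplane of $\mathbb R^d$, and the target background is any distribution on that hyperplane. The novel class is Gaussian with covariance at most $I/d$ and a mean of length $r$ normal to the hyperplane. It has proportion $\alpha$ and contributes $m$ target points on average. There are $N_S$ source points. We assume that $\alpha\to0$, that $m,N_S\gg\log(1/\alpha)$, that $d$ is much larger than both sample sizes, and that $\alpha$ and $r$ are known.

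The minimax error then drops from $(1-o(1))\alpha$ to $o(\alpha)$ exactly at
$$m\,r^4\min\{d,\;mN_S\}=4\log(1/\alpha).$$
With a centered source and no shift, the minimum is replaced by $d$. Thus background shift caps the useful dimension at $mN_S$. Above the no-shift threshold, the minimax AUROC is $\Phi(mr^2\sqrt{N_S}/2)+o(1)$. One learner attains both limits, in exponential time in general and in polynomial time when $d$ is large enough.

## 1 Introduction

A group of unfamiliar examples in deployment data has two possible explanations. It may be a new category, or it may be a subtype of a known category that was very rare during training. Open-set domain adaptation (OSDA) asks us to decide between these using labelled source data and unlabelled target data. Chaudhari et al. (2025) call the movement of the known categories *background shift*. They assume that the novel class is separable and that the target background stays within the source's support.

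Their finite-sample analysis concerns two max-margin rules in a Gaussian model with more dimensions than samples. In that model the shift reverses the source mean. Their support assumption permits many other shifts, and a learner may use nonlinear rules. We ask how strong a guarantee can be if it covers all these shifts and may use any rule.

There are two separate tasks: the learner must find the target's clusters, and it must decide which cluster leaves the source's support. Increasing the dimension eventually solves the first task. It does not solve the second.

For one known class, in the model and asymptotic regime of Section 3, our contributions are as follows.

- **A sharp lower bound for every learner.** We construct a background of about $1/\alpha$ Gaussian subtypes that are interchangeable with the novel class. If $m^2N_Sr^4$ is a constant factor below $4\log(1/\alpha)$, no learner asymptotically improves on predicting "known" everywhere, however large $d$ is.
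- **A matching solution for arbitrary backgrounds.** We show that the novel points can be grouped together at the same threshold as without shift, including its constant. A variance test on the source then identifies the novel group. Together these results locate the classification threshold exactly (Theorem 1).
- **The minimax AUROC.** We compute it on both sides of the clustering threshold (Theorem 2). There are parameters where it tends to $1$ without shift and to $1/2$ with shift.

**Paper roadmap.** Section 3 defines the model, Section 4 states the limits, and Section 5 gives the learner. Sections 6 and 7 discuss consequences and restrictions. All proofs of the main results are in Appendix A.

## 2 Related Work

**Open-set domain adaptation and PU learning:** Blanchard et al. (2010) analyze novelty detection from positive and unlabelled (PU) data without shift. Garg et al. (2022) treat label shift. Wald and Saria (2023) bound the error of constrained learning in terms of how much rare source events can grow. The closest work is Chaudhari et al. (2025), whose model and support assumption we use. Their impossibility lemma concerns unidentifiable problems, whereas all our problems are identifiable. Mansouri and Ben-David (2025) prove distribution-free sample bounds for PU learning under covariate shift. Those bounds do not locate the threshold in a Gaussian model with fewer samples than dimensions.

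**Sharp thresholds for Gaussian clustering:** Banks et al. (2018) and Ndaoud (2022) study Gaussian mixtures, and Chakraborty and Nandy (2026) study transfer between clustering problems. All-or-nothing transitions for sparse spikes appear in Barbier and Macris (2019), Barbier et al. (2020), and Niles-Weed and Zadik (2020). Our no-shift threshold has the constant that this literature predicts. We prove it because our noise is singular and because chance-level AUROC is a stronger conclusion than failure of recovery. That proof uses the truncated second moment method, as in Butucea and Ingster (2013) and Perry et al. (2020). The source threshold, the AUROC formula, and the upper bound for arbitrary backgrounds are the main new results.

**Semi-random models:** Hiding a planted object among copies is a standard obstruction in semi-random and list-decodable learning (Feige and Kilian, 2001; Charikar et al., 2017). We compute exactly how well the source distinguishes such copies. For planted clique, Steinhardt (2017) shows that an adaptive adversary greatly raises the recovery threshold. Our background is independent of the noise in the novel points, and our upper bound uses this independence. The idea of sampling a cover of the data with exponential weights comes from the exponential mechanism (McSherry and Talwar, 2007) and private set cover (Gupta et al., 2010).

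## 3 Gaussian OSDA Under Arbitrary Background Shift

### 3.1 Problem Definition

**Definition 1.** Fix $d,N_S,N_T$, $\alpha\in(0,1)$ and $r>0$. A problem in the family $\mathcal P$ consists of a unit vector $u\in\mathbb R^d$, a vector $\mu\perp u$, a matrix $0\preceq\Sigma\preceq I/d$, and any probability distribution $P_0$ on $u^\perp$. Its source, novel and target distributions are
$$P_S=\mathcal N\big(\mu,(I-uu^\top)/d\big),\qquad P_1=\mathcal N(ru,\Sigma),\qquad P_T=(1-\alpha)P_0+\alpha P_1 .$$
The *unshifted* family $\mathcal P_0\subset\mathcal P$ has $\mu=0$ and $P_0=P_S$.

The condition on $P_0$ says exactly that $\mathrm{Supp}(P_0)\subseteq\mathrm{Supp}(P_S)$. The rule $\mathbf 1\{u\cdot x\ne0\}$ has zero error. Definition 2 of Chaudhari et al., with orthogonal $\mu$ and $\eta$, is the case $ru=-\eta$, $P_0=\mathcal N(-\mu,(I-uu^\top)/d)$ and $\Sigma=(I-\mu\mu^\top/\|\mu\|^2)/d$.

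A learner knows $\alpha$ and $r$, may randomize, and receives independent i.i.d. samples of sizes $N_S$ and $N_T$ from $P_S$ and $P_T$. It returns a classifier or a score $f$. The AUROC of $f$ is the probability that $f(x)>f(x')$ for independent $x\sim P_1$ and $x'\sim P_0$, with ties counted as one half.

We write $\mathcal R^*(\mathcal P)$ for the best worst-case expected target error and $\mathrm{AUC}^*(\mathcal P)$ for the best worst-case expected AUROC. Constant outputs give $\mathcal R^*\le\alpha$ and $\mathrm{AUC}^*\ge1/2$.

### 3.2 Rare Novel Classes and Overparameterization

Put $m=\alpha N_T$ and $\ell=\log(1/\alpha)$. All limits are taken along a sequence of parameters satisfying the following condition.

**Assumption 1.** $\ \alpha\to0,\quad m/\ell\to\infty,\quad N_S/\ell\to\infty,\quad d/(N_S+N_T)\to\infty.$

The signal $r$ may vary arbitrarily along the sequence.

## 4 The Limits of Open-Set Learning Rules

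### 4.1 Classification Error and AUROC

Define the target and source signal strengths
$$\lambda_T=\frac{m\,d\,r^4}{\ell},\qquad \lambda_S=\frac{m^2N_S\,r^4}{\ell}.$$

**Theorem 1.** *Under Assumption 1,*
$$\frac{\mathcal R^*(\mathcal P)}{\alpha}\longrightarrow\begin{cases}0&\text{if }\liminf\min\{\lambda_T,\lambda_S\}>4,\\ 1&\text{if }\limsup\min\{\lambda_T,\lambda_S\}<4.\end{cases}$$
*The same statement holds for $\mathcal P_0$ with $\lambda_T$ in place of the minimum.*

**Theorem 2.** *Let Assumption 1 hold, and let $\Phi$ be the standard normal distribution function. If $\liminf\lambda_T>4$, then*
$$\mathrm{AUC}^*(\mathcal P)=\Phi\Big(\tfrac12\,mr^2\sqrt{N_S}\Big)+o(1),\qquad \mathrm{AUC}^*(\mathcal P_0)\to1 .$$
*If $\limsup\lambda_T<4$, both values tend to $1/2$.*

All our hard instances have $\mu=0$. The gap between the two families therefore comes only from allowing the background to move.

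### 4.2 Why Should the Source Sample Cap the Dimension?

The following heuristic explains the constants. A sum of $m$ novel points has a component $mr$ along $u$ and noise of squared length about $m$. When $mr^2$ is small, its squared correlation with $u$ is about $mr^2$. The source variance along this sum is therefore reduced by a fraction $mr^2$. Along a sum of background points it is not reduced at all.

An empirical variance has relative standard deviation $\sqrt{2/N_S}$. Comparing two of them succeeds with probability about $\Phi(mr^2\sqrt{N_S}/2)$. Beating the smallest of $1/\alpha$ of them requires $mr^2>2\sqrt{\ell/N_S}$, which is $\lambda_S>4$. Neither condition involves $d$.

The lower bound shows that no other use of the source does better. The upper bound must also produce only about $1/\alpha$ candidate sums, although an arbitrary background can contain exponentially many subsets that look like clusters.

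## 5 An Optimal Solution Under Arbitrary Background Shift

### 5.1 Sampling a Partition of the Target

For a set $B$ of indices of target points, write
$$x_B=\sum_{i\in B}x_i,\qquad H(B)=\sum_{i,j\in B,\ i\ne j}x_i\cdot x_j ,$$
where the second sum is over ordered pairs. Set $N=N_T+1$ and
$$\delta=\ell^{-1/4},\quad s=1+mr^2,\quad \theta=\frac{r^2d}{s},\quad J=\Big\lceil\frac{N}{\delta m}\Big\rceil,\quad M^2=(1+\delta)(1+3\delta)ms .$$

Call $B$ *admissible* if

- $|B|\le(1+\delta)m$;
- $\|x_i\|^2\le1+\delta s$ for all $i\in B$;
- $H(T)\le(1+2\delta)mr^2|T|$ for all $T\subseteq B$.

Subsets of admissible sets are admissible, and every admissible set satisfies
$$\|x_B\|^2\le(1+3\delta)s|B|\le M^2. \tag{1}$$
Give inadmissible sets weight zero and admissible sets weight
$$w(B)=\exp\Big\{\frac\theta2\Big(H(B)-\frac{r^2|B|^2}{2}\Big)\Big\}.$$

### 5.2 Testing Each Part on the Source

**Algorithm 1.** On a query $x$, with the random seed fixed in advance:

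1. Append $x$ to the target sample.
2. Draw a labelling $z:[N]\to\{0,\dots,J\}$ with probability proportional to $w(z)=\prod_{j=1}^Jw(B_j)$, where $B_j=z^{-1}(j)$. Label $0$ means unassigned.
3. Form $n=N_S-1$ linear combinations of the source points whose coefficient vectors are orthonormal and each sum to zero. Multiply them by $\sqrt d$. They are the rows of a matrix $Z$, and are i.i.d. $\mathcal N(0,I-uu^\top)$.
4. For $j\in[J]$, draw an independent $g_j\sim\mathcal N(0,I_n)$ and put
$$v_j=x_{B_j}/M,\qquad Y_j=Zv_j+\sqrt{1-\|v_j\|^2}\,g_j,\qquad V_j=\|Y_j\|^2/n .$$
5. Give $x$ score $1/(1+V_j)$ if it has label $j\ge1$, and score $0$ otherwise. Classify it as novel if its label is $\arg\min_jV_j$.

The added noise gives all purely background parts the same variance. Step 2 takes exponential time. When $dr^4\ge400(1+r)^2\log N_T$, it can be replaced by a connected-components computation (Proposition 6).

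## 6 Discussion

**The signal condition $r\ge16/\sqrt{N_T}$ cannot cover arbitrary shifts.** This is the lower bound on the novel signal in Theorem 1 of Chaudhari et al. At equality, under Assumption 1, Proposition 1 bounds the worst-case AUROC of every learner by $\Phi(128\alpha\sqrt{N_S})+o(1)$. This is chance level whenever $\alpha\ll N_S^{-1/2}$.

For example, take $N_S=N_T=n$, $\alpha=n^{-2/3}$, $r=16/\sqrt n$ and any $d\ge n^2$. The minimax error is $o(\alpha)$ without shift, but with shift the minimax AUROC tends to $1/2$.

**Shift does not move the classification threshold until $d$ reaches $mN_S$.** Beyond that point it multiplies the critical signal $r$ by $(d/mN_S)^{1/4}$.

**A caution about the earlier max-margin guarantee.** We do not use Theorem 1 of Chaudhari et al., and its AUROC claim for the constrained rule does not hold as printed. That rule takes the shortest $w$ with scores at most $0$ on the source sample and at least $1$ on the target sample.

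With $N_1$ novel and $N_0$ background points, the hypotheses imply $r\le1/(16\sqrt{N_1})$, $N_T\ge2^{16}N_1$ and $\|\mu\|\ge128$. Fix these quantities and let $d\to\infty$, so that the noise vectors $\xi_i$ become orthonormal and orthogonal to $\mu$ and $u$. Then $-2\mu/\|\mu\|^2+2\sum_{i\text{ novel}}\xi_i$ is feasible with probability tending to one, giving $\|w\|\le3\sqrt{N_1}$.

The mean novel score is therefore at most $3/16$. Averaging the background constraints shows that the mean background score is at least $1-4\sqrt{N_1/N_0}>0.9$. Both scores are Gaussian, so the AUROC is below $1/2$.

## 7 Future Work

We have not treated the critical value $4$, adaptation to unknown $\alpha$ and $r$, or anisotropic sources. Our hard backgrounds satisfy the support assumption but are singular with respect to the source, so a bounded density ratio could change the answer. Finally, we do not claim a polynomial-time learner near $\lambda_T=4$, where related spiked models are believed to be computationally hard.

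## A Appendix

### A.1 Notations

Assumption 1 is in force throughout. Inequalities are asserted sufficiently far along the parameter sequence, and error terms are uniform over the problems under consideration. "With high probability" means with probability $1-o(1)$. Facts (C1)–(C5) are stated in Section A.3.

In Propositions 1 and 2, we multiply all observations by $\sqrt d$ and put $R=r\sqrt d$. Other symbols introduced in those two proofs are local to them.

### A.2 Theoretical Analysis

Propositions 1 and 2 give the lower bounds. Proposition 3 analyzes the random partition, and Propositions 4 and 5 select its novel part.

**Proposition 1 (the source bound).** *For every sequence $r$,*
$$\mathrm{AUC}^*(\mathcal P)\le\Phi(mr^2\sqrt{N_S}/2)+o(1).$$
*If $\limsup\lambda_S<4$, then $\mathcal R^*(\mathcal P)\ge(1-o(1))\alpha$.*

*Proof.* **A prior on problems.** Let $L=\lfloor1/\alpha\rfloor$. Take orthonormal vectors $b_1,\dots,b_L$, let $\Pi$ project onto their orthogonal complement, and put $b_0=0$. Form the mixture of $\mathcal N(Rb_j,\Pi)$ with weight $\alpha$ for each $j\in[L]$ and weight $1-L\alpha<\alpha$ for $j=0$.

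Rotate this mixture by a Haar orthogonal matrix $O$. Choose $j^*\in[L]$ uniformly and independently, and declare component $j^*$ novel. Put $u=Ob_{j^*}$ and $\mu=0$. Every other component lies in $u^\perp$, so this is a problem in $\mathcal P$. The target distribution does not depend on $j^*$. It suffices to bound performance averaged over this prior.

**Making the components exactly symmetric.** Add two test points from the target mixture, giving $N=N_T+2$ points. Before rotation they are $\tilde x_i=Rb_{c_i}+\xi_i$, where $c_i$ is the component label. Let $\Xi$ have rows $\xi_i$, and let $\mathbf 1_j\in\mathbb R^N$ indicate component $j$.

Choose $\gamma\to0$ slowly. Let $\mathcal G$ be the event that every component $j\in[L]$ has at most $(1+\gamma)m-2$ training points and that $\Xi\Xi^\top\succeq(1-\gamma)dI$. It has high probability by Chernoff's bound, $m/\ell\to\infty$, and (C3). It is independent of $j^*$ and of the two test labels. Put
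$$\tau=mr^2\,\frac{1+\gamma}{1-\gamma}.$$

On $\mathcal G$, the $L$ vectors $R\,\Xi^\top(\Xi\Xi^\top)^{-1}\mathbf 1_j$ have Gram matrix at most $\tau I$. The space $\mathrm{range}(\Pi)\cap\ker\Xi$ is orthogonal to them and has dimension at least $L$. Adding suitable vectors from this space gives $w_j\in\mathrm{range}(\Pi)$ with
$$\Xi w_j=R\mathbf 1_j,\qquad w_j\cdot w_k=\tau\mathbf 1\{j=k\}.$$
Define
$$e_j=\frac{\tau b_j+w_j}{\sqrt{\tau(1+\tau)}},\qquad z_j=\frac{b_j-w_j}{\sqrt{1+\tau}}.$$
These $2L$ vectors are orthonormal, every $z_j$ is orthogonal to every $\tilde x_i$, and $b_j=(\sqrt\tau e_j+z_j)/\sqrt{1+\tau}$.

Choose a subspace $V$ of dimension $N+L$ that contains all $\tilde x_i,e_j$ and is orthogonal to all $z_j$. Make all these choices using only the unrotated target data. Reveal those data, their component labels, and the restriction of $O$ to $V$. This information determines the observed target points and is independent of $j^*$. Given it and $j^*=j$,
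$$u=\frac{\sqrt\tau\,Oe_j+\zeta}{\sqrt{1+\tau}},$$
where $\zeta$ is uniform on the unit sphere of $(OV)^\perp$, a space of dimension $D=d-N-L$.

**The exact posterior.** Let $Z$ be the source matrix, with $n=N_S$ rows. Let $W$ be its $n\times D$ restriction to $(OV)^\perp$, and put
$$T_j=(ZOe_j)^\top(WW^\top)^{-1}(ZOe_j).$$
We claim that, given $j^*=j$, the density of $Z$ relative to a standard Gaussian matrix is
$$C\det(WW^\top)^{-1/2}\,(1-\tau T_j)_+^{(D-n-2)/2}, \tag{2}$$
with $C$ independent of $j$.

To see this, let $Z^\circ$ be standard Gaussian and independent of $\zeta$, and realize $Z=Z^\circ(I-uu^\top)$. The vector $Z^\circ u$ has the standard normal density $\varphi_n$ and is independent of $(Z,u)$. Let $p(y\mid Z^\circ)$ be its conditional density given $Z^\circ$. For continuous $\psi$ with compact support in the set where $W$ has full rank,
$$\mathbb E[\psi(Z^\circ)p(y\mid Z^\circ)]=\varphi_n(y)\,\mathbb E\,\psi(Z+yu^\top)$$
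for almost every $y$. Any $n$ orthonormal coordinates of $\zeta$ have density proportional to $(1-\|y\|^2)_+^{(D-n-2)/2}$. Hence both sides are continuous in $y$, and evaluating them at $y=0$ gives (2).

In particular, the posterior probability of component $j$ decreases with $T_j$.

**The law of the statistics.** By symmetry take $j^*=1$. Let
$$h_1=\frac{Z(Oe_1-\sqrt\tau\zeta)}{\sqrt{1+\tau}},\qquad h_j=ZOe_j\quad(j\ge2),$$
and let $G$ be the restriction of $W$ to $\zeta^\perp$. These are independent standard Gaussian vectors and a standard Gaussian matrix, whatever information was revealed. Since $Zu=0$,
$$ZOe_1=\frac{h_1}{\sqrt{1+\tau}},\qquad WW^\top=GG^\top+\frac\tau{1+\tau}h_1h_1^\top .$$

Put $t_j=h_j^\top(GG^\top)^{-1}h_j$. Then $T_j\le t_j$ for $j\ge2$, and the Sherman–Morrison formula gives $T_1=t_1/(1+\tau+\tau t_1)$. By (C4), $t_j=\|h_j\|^2/\chi_j$, where each $\chi_j$ has law $\chi^2_{D-n}$. Thus $t_1=o_P(1)$, and $T_1\le T_j$ implies
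$$\log\frac{\|h_1\|^2}{\|h_j\|^2}\le\tau(1+t_1)+\log\frac{\chi_1}{\chi_j}. \tag{3}$$

**AUROC.** Condition on exactly one test point being novel. The other has label $0$ with probability $O(\alpha)$. Otherwise, ranking the pair correctly amounts to deciding which of their two labels is $j^*$. By (2), the best decision chooses the smaller $T_j$. The average AUROC is therefore at most $\Pr(T_1\le T_2\mid j^*=1)+o(1)$.

Multiply (3) for $j=2$ by $\sqrt n/2$. The left side converges to $\mathcal N(0,1)$, and the last term is $O_P(\sqrt{n/d})=o_P(1)$. The probability is thus at most $\Phi(\tau\sqrt n/2)+o(1)$, which proves the first claim.

**Classification.** By (C2) and the independence of the $h_j$, the maximum over $j\ge2$ of the left side of (3) is at least $(2-o_P(1))\sqrt{\ell/n}$. By (C2) and a union bound, the last term is uniformly $O_P(\sqrt{\ell/d})=o_P(\sqrt{\ell/n})$.

If $\limsup\lambda_S<4$, then $\limsup\tau\sqrt{n/\ell}<2$. Hence $T_{j^*}>\min_jT_j$ with high probability.

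Let $c$ be the label of the first test point. If $c\ge1$ and $T_c$ is not minimal, the posterior probability that $c=j^*$ is at most $1/2$. Any classifier then errs with at least that conditional probability. Its average error is therefore at least
$$\Pr\big(\mathcal G,\ c=j^*,\ T_{j^*}>\min_jT_j\big)=(1-o(1))\alpha.\qquad\blacksquare$$

**Proposition 2 (the target bound).** *If $\limsup\lambda_T<4$, then $\mathrm{AUC}^*(\mathcal P_0)\to1/2$ and $\mathcal R^*(\mathcal P_0)/\alpha\to1$.*

*Proof.* Draw $u$ uniformly, and give the novel class the same covariance as the source.

**Amplifying a ranking advantage.** Suppose that a learner has average AUROC at least $1/2+\varepsilon$ along a subsequence. The number of novel training points is $(1+o_P(1))m$. Hence there is an integer $K=(1+o(1))m$ such that, conditional on this number being $K$, the average AUROC is at least $1/2+\varepsilon/2$.

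Condition on this event, and append $q$ independent pairs of one novel and one background test point, where
$$q=\big\lceil\max\{\sqrt{m/\ell},\,m/\ell^2\}\big\rceil .$$
Then $q\to\infty$ and $q=o(m/\ell)$. Let $\mathbb P$ be the law of all $N=N_S+N_T+2q$ points, and let $\mathbb Q$ be their law when $R=0$.

Let $F$ be the event that the learner orders at least $(1/2+\varepsilon/8)q$ pairs correctly, breaking ties by coins. Under $\mathbb P$, the learned score has AUROC at least $1/2+\varepsilon/4$ with probability at least $\varepsilon/4$. Under $\mathbb Q$, the comparisons are independent fair coins. Hoeffding's inequality gives
$$\mathbb P(F)\ge\varepsilon/4-o(1),\qquad \mathbb Q(F)\le e^{-\varepsilon^2q/32}. \tag{4}$$
We contradict (4) by bounding a truncated second moment by $e^{o(q)}$.

**The likelihood ratio.** Let $y\in\{0,1\}^N$ indicate the $\kappa=K+q$ novel points. By rotation invariance, the Gram matrix $\Gamma$ of the data is sufficient. Under $\mathbb Q$ it is $GG^\top$, with $G$ standard Gaussian of size $N\times(d-1)$. Given $y$ under $\mathbb P$, it is $GG^\top+R^2yy^\top$. Put
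$$p=d-N-2,\qquad c=R^2\kappa,\qquad b=\frac c{p+c},\qquad S_y=\frac{\kappa}{y^\top\Gamma^{-1}y}.$$
By (C4), the likelihood ratio given $y$ is
$$\mathcal L_y=e^{c/2}(1-c/S_y)_+^{p/2}\le(1-b)^{p/2}e^{bS_y/2}. \tag{5}$$
The inequality is the tangent bound at $S_y=p+c$ for $\log\mathcal L_y$, which is concave in $S_y>c$.

Since $(mr^2)^2=\lambda_T\ell m/d\le4\alpha\ell$, we have $b\to0$. For some fixed $\gamma\in(0,1/2)$,
$$pb^2=(1+o(1))\lambda_T\kappa\ell\le4(1-2\gamma)\kappa\ell .$$

Under $\mathbb P$, Sherman–Morrison and (C4) give $S_y\sim c+\chi^2_{p+2}$. Thus $S_y\le S^*:=p+c+\sqrt{p\kappa}$ with high probability. Put $\tilde{\mathcal L}_y=\mathcal L_y\mathbf 1\{S_y\le S^*\}$, and note that $bS^*=pb+pb^2+o(\kappa\ell)$.

**Two overlapping novel sets.** Suppose that $y,y'$ share $j$ training points, and put $\omega=(j+q)/\kappa$. Under $\mathbb Q$,
$$S_y=\min\{\|G^\top v\|^2:\ v\cdot y=\sqrt\kappa\}.$$
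Choose a plane $E$ containing $y,y'$, and restrict the minimum to $v\in y/\sqrt\kappa+E^\perp$. This gives $S_y\le\|g\|^2$, where $g$ is the projection of $G^\top y/\sqrt\kappa$ onto the orthogonal complement of $G^\top E^\perp$. Likewise $S_{y'}\le\|g'\|^2$.

Conditional on $G^\top E^\perp$, the vectors $g,g'$ are standard Gaussian in dimension $p+3$, with coordinatewise correlation $\omega$. For $a\in[0,1]$, use $S_y\le(1-a)S^*+a\|g\|^2$ in (5). A Gaussian integral gives
$$\mathbb E_{\mathbb Q}\tilde{\mathcal L}_y\tilde{\mathcal L}_{y'}\le(1-b)^p\,e^{(1-a)bS^*}\big[(1-ab)^2-a^2b^2\omega^2\big]^{-(p+3)/2}.$$

If $\omega\le1/8$, take $a=1$. The bound is at most
$$2e^{2\kappa\ell\omega^2}\le2\exp\{\ell j/2+4\ell q^2/\kappa\}.$$

If $\omega>1/8$, take $a=1/(1+\omega^2)$. In the logarithm of the bound, the terms of order $pb$ cancel, leaving
$$\frac{pb^2\omega^2}{2(1+\omega^2)}+o(\kappa\ell)\le\frac{pb^2\omega}{4}+o(\kappa\ell)\le(1-\gamma)\ell j .$$
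The last step uses $q=o(\kappa)$ and $j\ge\kappa/9$.

**Averaging.** For independent $y,y'$, the overlap $j$ is hypergeometric. Combining the two cases and using (C5),
$$\mathbb E_{\mathbb Q}\big(\mathbb E_y\tilde{\mathcal L}_y\big)^2\le2e^{4\ell q^2/\kappa}\Big(1+\frac K{N_T}\alpha^{\gamma-1}\Big)^K\le2e^{4\ell q^2/\kappa+2m\alpha^\gamma}=e^{o(q)} .$$
Cauchy–Schwarz now gives $\mathbb P(F)\le o(1)+\sqrt{\mathbb Q(F)e^{o(q)}}\to0$, contradicting (4).

Finally, a classifier with average error at most $(1-\varepsilon)\alpha$ has average true positive rate at least $\varepsilon$ and average false positive rate at most $\alpha/(1-\alpha)$. Used as a score, it has average AUROC at least $(1+\varepsilon)/2-o(1)$, which we have ruled out. $\blacksquare$

For the upper bounds we use the notation of Section 5. Let $A$ be the set of novel indices among $N$ i.i.d. target points, and write $x_i=ru+\xi_i$ for $i\in A$. Define $\xi_S$ and $H_\xi(S)$ as $x_S$ and $H(S)$, with $\xi$ in place of $x$.

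**Lemma 1.** *If $\liminf\lambda_T>4$, the following hold with high probability:*

- *(a) $\big||A|-m\big|\le\delta m$;*
- *(b) $\|x_i\|^2\le1+\delta s$ for all $i\in A$;*
- *(c) $\sum_{i\in A}|u\cdot\xi_i|\le\delta^2mr$;*
- *(d) $\big|H(S)-r^2|S|^2\big|\le\delta mr^2|S|$ for all $S\subseteq A$.*

*In particular, $A$ is admissible.*

*Proof.* Part (a) follows from Chebyshev's inequality, since $\delta^2m\to\infty$.

By (C2), $\max_{i\in A}\|\xi_i\|\le1+O(\sqrt{\log m/d})=1+o(\delta)$ with high probability. Together with $2r\le s/\sqrt m$ and $r^2\le s/m$, this gives (b).

The sum in (c) has expectation at most $(m+1)/\sqrt d$. Also $(r\sqrt d)^4=\lambda_T\ell d/m\ge e^\ell$. Markov's inequality gives (c).

For (d), expand
$$H(S)-r^2|S|^2=-r^2|S|+2r(|S|-1)\,u\cdot\xi_S+H_\xi(S).$$
Apply (C1) with $t=2m$ and take a union bound over $S\subseteq A$. This gives $|H_\xi(S)|=O(|S|\sqrt{m/d})$, and $\sqrt{m/d}=mr^2/\sqrt{\lambda_T\ell}$. Using (c) for the middle term, all three terms are $o(\delta mr^2|S|)$. $\blacksquare$

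**Proposition 3 (clustering under any background).** *If $\liminf\lambda_T>4$, the partition in Step 2 satisfies $\min_{j\ge1}|B_j\triangle A|=o_P(m)$, uniformly over $\mathcal P$.*

*Proof.* Put $\Lambda=\theta mr^2=mdr^4/(1+mr^2)$. This increases with $r$. At any value of $r$ for which $\lambda_T$ is constant, $mr^2\to0$. Hence $\Lambda\ge(4+c)\ell$ for some fixed $c>0$. Also $\log(J+1)=(1+o(1))\ell$.

Condition on $A$, with (a) satisfied, and on all background points. Let $\Omega_J$ be the total weight of labellings of the background points alone by $\{0,\dots,J\}$.

**A lower bound on the total weight.** Every background labelling has a part $B_j$, $j\ge1$, of size at most $N/J\le\delta m$. By admissibility its weight is at most $e^{\delta\Lambda m}$. Make its points unassigned and delete its label.

The original labelling is determined by the new one, the deleted label, and the deleted set. There are $e^{o(m\ell)}$ choices for the last two. Therefore $\Omega_J\le\Omega_{J-1}e^{o(\Lambda m)}$.

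On the event of Lemma 1, $\log w(A)\ge\Lambda m/4-o(\Lambda m)$. Reserving label $J$ for $A$ gives
$$\sum_zw(z)\ge w(A)\,\Omega_{J-1}\ge\Omega_J\exp\{\Lambda m/4-o(\Lambda m)\}. \tag{6}$$

**Adding novel points to background parts.** Write a part as $S\cup T$, where $S\subseteq A$ and $T\cap A=\emptyset$. Since $x_T\perp u$, we have $x_S\cdot x_T=\xi_S\cdot x_T$. Subsets of admissible sets are admissible, so (d) gives
$$w(S\cup T)\le w(T)\exp\Big\{\frac{\Lambda|S|^2}{4m}+\frac{\delta\Lambda|S|}2\Big\}\exp\Big\{\theta\,\xi_S\cdot x_T-\frac{\theta r^2|S||T|}2\Big\}. \tag{7}$$
If $T$ is admissible, then by (1) the expectation of the last factor over the novel noise is at most
$$\exp\Big\{\frac{\theta^2|S|\,\|x_T\|^2}{2d}-\frac{\theta r^2|S||T|}2\Big\}\le e^{3\delta\Lambda|S|}.$$
For a fixed labelling, these factors are independent across parts.

Fix $\varepsilon\in(0,1)$. Call a labelling *bad* if $S_j=B_j\cap A$ has size at most $(1-\varepsilon)|A|$ for every $j\ge1$. This depends only on its restriction $z_A$ to $A$.

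Multiply the right sides of (7) over the parts, sum over bad labellings, and apply Markov's inequality to this sum. The sum over background labellings contributes $\Omega_J$. Hence, with high probability,
$$\sum_{z\text{ bad}}w(z)\le\Omega_J\,e^{o(\Lambda m)}\sum_{z_A\text{ bad}}\exp\Big\{\frac\Lambda{4m}\sum_{j\ge1}|S_j|^2\Big\}. \tag{8}$$

**Counting bad labellings.** Call $j\ge1$ *large* if $|S_j|>\delta|A|$. There are at most $1/\delta$ large labels. Suppose they cover $t|A|$ novel points. The number of such restrictions $z_A$ is at most
$$(J+1)^{1/\delta}\,2^{|A|}\,\delta^{-|A|}\,(J+1)^{(1-t)|A|}=\exp\{(1-t)m\ell+o(m\ell)\}.$$
The four factors choose the large labels, the points they cover, the labels of those points, and the remaining labels.

For a bad restriction, $\sum_j|S_j|^2\le((1-\varepsilon)t+\delta)|A|^2$. There are at most $|A|+1$ values of $t$. The last sum in (8) is therefore at most
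$$\exp\big\{m\max\{\ell,(1-\varepsilon)\Lambda/4\}+o(\Lambda m)\big\}.$$
Divide (8) by (6). The factor $\Omega_J$ cancels, and the ratio tends to zero because $\Lambda\ge(4+c)\ell$.

Thus, with high probability, some part contains more than $(1-\varepsilon)|A|$ novel points. Its size is at most $(1+\delta)m$, so it differs from $A$ in at most $(2\varepsilon+o(1))m$ points. Since $\varepsilon$ is arbitrary, the claim follows. $\blacksquare$

**Proposition 4 (the source test).** *If $\liminf\lambda_T>4$, Algorithm 1 has expected AUROC at least $\Phi(mr^2\sqrt{N_S}/2)-o(1)$ on $\mathcal P$. If also $\liminf\lambda_S>4$, its expected error is $o(\alpha)$.*

*Proof.* Let $j_0$ minimize $|B_j\triangle A|$, and put $\rho^2=mr^2/s$. Lemma 1(c) gives $\big|u\cdot x_{B_j}-r|B_j\cap A|\big|\le\delta^2mr$. The parts are disjoint, so Proposition 3 implies
$$(u\cdot v_{j_0})^2=(1+o_P(1))\rho^2,\qquad \max_{j\ne j_0}(u\cdot v_j)^2=o_P(\rho^2). \tag{9}$$
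The partition does not use the source. Conditional on the target points and the partition,
$$Y_j\sim\mathcal N\big(0,(1-(u\cdot v_j)^2)I_n\big).$$

**Classification.** If $\liminf\lambda_S>4$, then $\rho^2\ge(2+c)\sqrt{\ell/n}$ for some $c>0$, because $\ell/n\to0$. By (9), (C2) and a union bound over the $J$ parts,
$$V_{j_0}\le1-(1-o_P(1))\rho^2,\qquad \min_{j\ne j_0}V_j\ge1-(2+o_P(1))\sqrt{\ell/n}-o_P(\rho^2).$$
So the selected label $\hat\jmath$ is $j_0$ with high probability.

The procedure treats its $N$ i.i.d. points symmetrically. Its expected error on the query is therefore $\mathbb E|B_{\hat\jmath}\triangle A|/N$. The quantity $|B_{\hat\jmath}\triangle A|/m$ tends to zero in probability and is at most $2+|A|/m$, which is bounded in $L^2$. The error is thus $o(m/N)=o(\alpha)$.

**AUROC.** Fix $\varepsilon\in(0,1/2)$. Call a novel point *misplaced* unless it lies in a part with $(u\cdot v_j)^2\ge(1-\varepsilon)\rho^2$. Call a background point misplaced if it lies in a part with $(u\cdot v_j)^2>\varepsilon\rho^2$.

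By (9) and Proposition 3, the expected numbers of these points are $o(m)$ and $o(N)$ respectively. By symmetry, a novel query and a background query are each misplaced with probability $o(1)$.

Run the algorithm on one query of each type. Condition on all target points and both partitions, and suppose that neither query is misplaced. If the background query is unassigned, the ranking is correct.

Otherwise, let $Y,Y'$ be the vectors of Step 4 for the novel and background queries. The pairs $(Y_i,Y_i')$ are i.i.d. centered Gaussian with marginal variances at most one. The variables $Y_i'^2-Y_i^2$ have mean at least $(1-2\varepsilon)\rho^2$ and variance in $(0,4]$. Their standardized fourth moments are at most $15$, as for every Gaussian quadratic form. The Berry–Esseen theorem gives
$$\Pr(\|Y\|<\|Y'\|)\ge\Phi\big((1-2\varepsilon)\rho^2\sqrt n/2\big)-O(n^{-1/2}).$$

On subsequences where $mr^2\sqrt n$ is bounded, $\rho^2\sim mr^2$. On subsequences where it tends to infinity, so does $\rho^2\sqrt n$. Letting $\varepsilon\to0$ finishes the proof. $\blacksquare$

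**Proposition 5 (no shift).** *If $\liminf\lambda_T>4$, then $\mathcal R^*(\mathcal P_0)=o(\alpha)$ and $\mathrm{AUC}^*(\mathcal P_0)\to1$.*

*Proof.* Use Steps 1 and 2, and declare novel the part with largest $H(B_j)$. Put $\xi_i=x_i$ for background points. Given $A$, all the $\xi_i$ are now independent centered Gaussians with covariance at most $I/d$. By Lemma 1(c), uniformly over $|B|\le(1+\delta)m$,
$$H(B)=r^2|B\cap A|^2+H_\xi(B)+o(m^2r^2).$$

There are $e^{(1+o(1))m\ell}$ such sets, and $m\ell/d\to0$. By (C1), with high probability they all satisfy
$$|H_\xi(B)|\le(2+o(1))\,m\sqrt{m\ell/d}=\frac{2+o(1)}{\sqrt{\lambda_T}}\,m^2r^2\le(1-c)m^2r^2$$
for some fixed $c>0$. At most $e^{(\varepsilon+o(1))m\ell}$ of these sets have $|B\triangle A|\le\varepsilon m$. For those, the same argument gives $|H_\xi(B)|\le\sqrt\varepsilon\,m^2r^2$.

By Proposition 3, $H(B_{j_0})=(1+o_P(1))m^2r^2$, while every other part has $H(B_j)\le(1-c+o_P(1))m^2r^2$. The correct part is selected with high probability, and the error is $o(\alpha)$ as in Proposition 4. Used as a score, this classifier has AUROC tending to one. $\blacksquare$

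**Proof of Theorems 1 and 2.** Propositions 4 and 5 give the positive statements of Theorem 1. If $\limsup\min\{\lambda_T,\lambda_S\}<4$, every subsequence has a further subsequence to which Proposition 1 or Proposition 2 applies. Since $\mathcal P_0\subset\mathcal P$, this gives $\mathcal R^*(\mathcal P)/\alpha\to1$. Proposition 2 gives the negative statement for $\mathcal P_0$.

For Theorem 2, Propositions 1, 4 and 5 cover $\liminf\lambda_T>4$, and Proposition 2 covers $\limsup\lambda_T<4$. $\blacksquare$

**Proposition 6 (polynomial time).** *If $dr^4\ge400(1+r)^2\log N_T$, a polynomial-time learner has the guarantees of Proposition 4.*

*Proof.* The hypothesis implies $\lambda_T\to\infty$, so Lemma 1 applies. Discard points of norm greater than $2(1+r)$, and join two remaining points when their inner product is at least $r^2/2$. Keep the connected components $B$ with $\big||B|-m\big|\le\delta m$ and $\|x_B\|\le M$. There are at most $J$ of them. Label them in random order and use them in place of Step 2.

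With high probability no novel point is discarded, and $u\cdot x_i\ge3r/4$ for all $i\in A$. For $i\in A$ and any retained $x_j$ with $j\ne i$,
$$\Pr\big(|\xi_i\cdot x_j|>r^2/4\mid x_j\big)\le2\exp\Big\{-\frac{dr^4}{128(1+r)^2}\Big\}\le2N_T^{-3}.$$
Since $x_i\cdot x_j=r\,u\cdot x_j+\xi_i\cdot x_j$, a union bound shows that $A$ is a connected component with high probability. It is kept, by Lemma 1 and (1).

This partition is symmetric in the points, does not use the source, and satisfies the size bound, the norm bound and the conclusion of Proposition 3. These are the only properties of Step 2 used in Proposition 4. $\blacksquare$

### A.3 Concentration Statements

**(C1)** If the $\xi_i\sim\mathcal N(0,\Sigma_i)$ are independent and $\Sigma_i\preceq I/d$, then for every fixed $B$,
$$\Pr\Big(|H_\xi(B)|>2|B|\big(\sqrt{t/d}+t/d\big)\Big)\le2e^{-t}.$$
Indeed, $H_\xi(B)$ is a quadratic form in standard Gaussians whose matrix has zero diagonal, Frobenius norm at most $|B|/\sqrt d$, and operator norm at most $|B|/d$. Apply Boucheron et al. (2013, Example 2.12).

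**(C2)** Each of the events $\chi_n^2\le n-2\sqrt{nt}$ and $\chi_n^2\ge n+2\sqrt{nt}+2t$ has probability at most $e^{-t}$ (Laurent and Massart, 2000). If $t\to\infty$ and $t=o(n)$, the first has probability $e^{-(1+o(1))t}$, by Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII).

**(C3)** The least singular value of a standard Gaussian $n\times D$ matrix, $n\le D$, is at least $\sqrt D-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(C4)** For such a matrix $G$, the matrix $\Gamma=GG^\top$ has density proportional to $\det(\Gamma)^{(D-n-1)/2}e^{-\operatorname{tr}\Gamma/2}$ on the positive definite cone. For $y\ne0$ independent of $G$, $\|y\|^2/(y^\top\Gamma^{-1}y)\sim\chi^2_{D-n+1}$ (Muirhead, 1982, Section 3.2).

**(C5)** If $j$ is the size of the intersection of two independent uniform $K$-subsets of $[N]$, then $\mathbb Ee^{tj}\le\big(1+\frac KN(e^t-1)\big)^K$ (Hoeffding, 1963, Theorem 4).
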